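# How Accurate Can a Network Trajectory Be? Isometry Groups, Optimal Rates, and Balanced Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A trajectory of a dynamic network is built from a distance between snapshots, and that distance has to be chosen. Ezoe and Hisano obtain an identifiable distance by whitening the anchor latent positions, and estimate it from $n$ nodes at rate $n^{-1/2}$ up to a logarithm. We determine how much any other choice can gain. Given the history of the network up to latent coordinates, we minimize the minimax error over all distances that vanish on unchanged snapshots and are never smaller than theirs. The answer depends on one index $k$, the *depth* of the group of linear maps preserving the history. For dense networks it is $n^{-k/(2k-1)}$ when $k$ is finite and $n^{-1/2}/\log n$ otherwise. Every depth occurs: positive definite histories give $n^{-1}$, and a core–periphery history gives $n^{-2/3}$. A distance that is fixed in advance and sees every change can beat $n^{-1/2}$ exactly when the group is compact. Finally, for almost every network, a normalization by operator scaling yields trace and mode-wise trajectories estimable at rate $n^{-1}$ with no knowledge of the history. We give the corresponding rates for all degrees down to $\log n$.

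## 1 Introduction

A sequence of networks on common nodes is often summarized by a curve, with one point per snapshot and displacements measuring structural change [1, 2]. Two kinds of randomness limit the accuracy of this curve. The $n$ nodes are a sample from a population, and the edges, of which there may be order $n^2$, are random given the nodes. Whether the effective sample size is the number of nodes or the number of edges depends on how change is measured.

In multilayer random dot product graphs [3], nodes with latent positions $x,y\in\mathbb R^d$ are joined at time $t$ with probability $x^\top B_ty$. The transformation
$$x\mapsto G^{-1}x,\qquad B_t\mapsto G^\top B_tG,\qquad G\in\mathrm{GL}(d),$$
preserves these probabilities but alters the distances between the $B_t$. The Multiscale Euclidean Network Trajectories (MENT) of Ezoe and Hisano [1] remove this ambiguity by requiring $\mathbb E[xx^\top]=I$. For a fixed number of snapshots, their Theorem 3.2 recovers the resulting trajectories with error $O(n^{-1/2}\log n)$. The factor $n^{-1/2}$ is unavoidable for this target, because the normalization is an average over nodes. We ask whether it is unavoidable for every target.

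Earlier work treats the target as given. The distortion of latent distances by noncompact symmetry groups is discussed in [4, 5]. Conditionally on the nodes, connectivity matrices can be estimated with a precision governed by the edges [6, 7, 8], but those parameters describe the sampled nodes only. For population graphons, node sampling yields lower bounds in specified metrics [9, 10]. We know of no earlier bound that holds for all choices of distance at once.

Our lower bound combines two operations. Replacing the node population by a different one takes only $O(\sqrt n)$ steps, each too small to detect reliably. Applying a linear map that preserves the past snapshots cannot be detected at all. Alternating the two can enlarge a tiny change into a large one, and any accurately estimable distance must remain nearly constant along the way. The growth rate of the symmetry group determines how quickly this can be done. We match the resulting bound with Euclidean distances that are nearly insensitive to the population.

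The constructions borrow several ideas. Our balanced normalization is a case of Kempf–Ness, or operator, scaling [11, 12], whose connection with likelihood estimation is developed in [13]. Using it to remove population weights parallels the standardization of contingency tables [14]. Our estimator treats noisy node embeddings as instruments and cancels an unknown linear map, as in spectral learning of hidden Markov models [15].

The paper makes three contributions. First, we find the best accuracy over all faithful distances, up to constants, as a function of the number of nodes, the degree and the permitted distortion. Second, we show that among distances fixed in advance, the MENT trace distance has the optimal rate precisely when the symmetry group is noncompact. Third, we construct a canonical geometry that retains the mode decomposition of MENT and, for almost every dense network, squares its rate.

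## 2 Geometries of Time and Their Symmetries

### 2.1 Setup and generative model

Fix $d\ge1$ and $T\ge2$. A parameter $\theta=(\mu,\mathbf B)$ consists of a law $\mu$ on $\mathbb R^d$ and a tuple $\mathbf B=(B_1,\dots,B_T)$ of invertible symmetric matrices. Write $\Sigma_\mu=\int xx^\top d\mu$.

**Generative model:** Draw $x_1,\dots,x_n$ independently from $\mu$. Given these, draw independently
$$A_{ij}(t)=A_{ji}(t)\sim\mathrm{Bernoulli}(\rho\,x_i^\top B_tx_j),\qquad i<j,\quad t\le T.$$
The sparsity $\rho\in[(\log n)/n,1]$ is known, and $\nu=n\rho$ is the scale of the degrees. The model of [1] is the case $\rho=1$.

Let $G\mu$ be the image of $\mu$ under $G\in\mathrm{GL}(d)$. The parameters $(G\mu,\mathbf B)$ and $(\mu,G^\top\mathbf BG)$ give the same law of the data, and we call them *equivalent*. In arbitrary coordinates, the trace variation distance of [1] is
$$d_{\rm tr}(t,s)=\|\Sigma_\mu^{1/2}(B_t-B_s)\Sigma_\mu^{1/2}\|_F=\Big(\iint\{x^\top(B_t-B_s)y\}^2\,d\mu(x)\,d\mu(y)\Big)^{1/2}.$$

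A class of parameters is *regular* if there are $\beta,\eta>0$ such that every member satisfies
$$\Sigma_\mu\succeq\eta I,\qquad \|B_t\|,\|B_t^{-1}\|\le\beta,\qquad \|x\|\le\beta,\qquad x^\top B_ty\in[0,1]$$
for all $t$ and all $x,y$ in the support of $\mu$. On such a class, $d_{\rm tr}\le1$ and $d_{\rm tr}(t,s)\asymp\|B_t-B_s\|_F$.

We first study changes that follow a given past. Fix $1\le T_0<T$ and a *history* $\mathbf H=(H_1,\dots,H_{T_0})$ of invertible symmetric matrices. Fix a compactly supported law $\mu_0$ with $\Sigma_{\mu_0}\succ0$ and $0<x^\top H_ty<1$ on its support.

**Definition 2.1 (Continuations of a history).** The class $\Theta(\mathbf H)$ consists of the parameters such that:

1. $\mu$ is supported within distance $r$ of the support of $\mu_0$, and $\Sigma_\mu\succeq\Sigma_{\mu_0}/2$;
2. $B_t=H_t$ for $t\le T_0$;
3. $\|B_t-H_{T_0}\|_F\le r$ for $t>T_0$.

Here $r>0$ is any constant small enough that the class is regular and all values $x^\top B_ty$ are bounded away from $0$ and $1$.

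By equivalence, specifying $\mathbf H$ only specifies the past up to a change of latent coordinates.

### 2.2 Faithful geometries

A *geometry* $D$ assigns nonnegative numbers $D_\theta(t,s)$ to each parameter. It is *identifiable* if it agrees on equivalent parameters. It is *Euclidean* if each $D_\theta$ is the distance matrix of $T$ points in a Euclidean space. Shrinking a geometry makes it trivially easier to estimate, so a scale must be fixed.

**Definition 2.2 (Faithfulness and accuracy).** For $1\le L\le\infty$, a geometry is *$L$-faithful* if
$$d_{\rm tr}(t,s)\le D_\theta(t,s)\le L\,d_{\rm tr}(t,s)$$
for all $\theta,t,s$, with the convention $\infty\cdot0=0$. Define
$$R_n(D)=\inf_{\hat D}\sup_{\theta\in\Theta(\mathbf H)}\mathbb E_\theta\max_{t,s}|\hat D(t,s)-D_\theta(t,s)|,\qquad R_n^*(L)=\inf_{D\ L\text{-faithful}}R_n(D).$$

The last infimum allows $D$ to depend on $n$, $\rho$ and the class. Lower bounds on $R_n(D)$ also apply to trajectories realizing $D$, since estimating a trajectory up to a rigid motion with $\ell^2$ error $e$ estimates each distance within $\sqrt2\,e$.

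### 2.3 Depth of a history

The *isometry group* of the history is
$$\Gamma=\{G\in\mathrm{GL}(d):G^\top H_tG=H_t\text{ for all }t\le T_0\}.$$

**Definition 2.3 (Depth).** The depth $k$ is the least length of a chain of $\Gamma$-invariant subspaces
$$\{0\}=V_0\subset V_1\subset\dots\subset V_k=\mathbb R^d$$
such that $\Gamma$ preserves an inner product on each quotient $V_j/V_{j-1}$. If there is no such chain, $k=\infty$.

Thus $k\in\{1,\dots,d,\infty\}$, and $k=1$ exactly when $\Gamma$ is compact. Depth does not depend on the latent coordinates or on the node population.

### 2.4 Balanced canonicalization

The next normalization uses the connectivity matrices in place of the nodes. Call a tuple of invertible symmetric matrices *stable* if there is no nonzero subspace $V$ such that $B_tV$ is the same for all $t$ and is orthogonal to $V$.

**Proposition 2.4 (Balanced representative).** The stable tuples form an open set. A tuple is stable if some linear combination of its matrices is positive definite, or if $B_1^{-1}B_2$ has $d$ distinct complex eigenvalues. For a stable tuple, the equation
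$$\frac1T\sum_{t=1}^TB_t\Lambda B_t=\Lambda^{-1}\tag{1}$$
has a unique solution $\Lambda\succ0$, which depends smoothly on $\mathbf B$. Replacing $\mathbf B$ by $G^\top\mathbf BG$ changes the matrices $B_t^\natural=\Lambda^{1/2}B_t\Lambda^{1/2}$ only by a common orthogonal conjugation.

In particular, Lebesgue-almost every tuple is stable when $T\ge2$. The proof is in Appendix B.2.

Define the *balanced second-moment operators* by $M^\natural(t,s)=(B_t^\natural-B_s^\natural)^2$. The remaining steps follow [1]. Let $u_1,\dots,u_d$ be ordered orthonormal eigenvectors of $\mathcal M^\natural=\sum_{(t,s)\in\mathcal S}M^\natural(t,s)$ for a chosen set $\mathcal S$ of time pairs, and put
$$d^\natural_{\rm tr}(t,s)=\|B_t^\natural-B_s^\natural\|_F,\qquad d_j^\natural(t,s)=\|(B_t^\natural-B_s^\natural)u_j\|.$$
These distances are Euclidean and satisfy $(d_{\rm tr}^\natural)^2=\sum_j(d_j^\natural)^2$. Classical multidimensional scaling (CMDS) turns them into trajectories. None of these objects involves $\mu$.

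## 3 Estimation and Lower Bounds

Throughout, $c$ and $K$ denote positive constants that may depend on the class but not on $n$, $\rho$ or $L$. We assume that $n$ exceeds such a constant.

### 3.1 Recovery up to a linear map

All our upper bounds start from one estimator, which separates the two sources of error.

**Proposition 3.1 (Node error and edge error).** On any regular class there are symmetric estimators $\hat C_1,\dots,\hat C_T$ with the following property. Under each $\theta$ there are a random matrix $G$, a random variable $\xi\ge0$ with $\mathbb E\xi^2\le K$, and an event $\mathcal E$ of probability at least $1-K/n$ on which
$$\|GG^\top-\Sigma_\mu\|\le\frac{\xi}{\sqrt n},\qquad\max_t\|\hat C_t-G^\top B_tG\|\le\frac{\xi}{\sqrt{n\nu}}.\tag{2}$$

The entire error of order $n^{-1/2}$ is therefore a change of coordinates shared by all snapshots. Appendix C gives the estimator and the proof.

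### 3.2 The best accuracy over all geometries

**Theorem 3.2 (Depth determines the optimal rate).** Let $\mathbf H$ have depth $k$. There is a constant $L_0\ge2$ such that, uniformly for $L_0\le L\le\infty$ and $\log n\le\nu\le n$,
$$R_n^*(L)\asymp\frac1{\sqrt n}\times\begin{cases}\nu^{-1/2},&k=1,\\[2pt]\max\{L^{-1/(2k-2)},\ \nu^{-1/(4k-2)}\},&2\le k<\infty,\\[2pt]1/\log\min\{L,\nu\},&k=\infty.\end{cases}$$
Each rate is attained by an identifiable Euclidean geometry.

For dense networks and $L=\infty$, the rate is $n^{-k/(2k-1)}$ at finite depth and $n^{-1/2}/\log n$ at infinite depth. The lower bound also covers non-Euclidean geometries, so requiring a Euclidean trajectory costs only a constant factor.

At infinite depth, the optimal geometry is a logarithmic transform of $d_{\rm tr}$, and neither it nor its estimator uses the history. The third rate is therefore also exact on every regular class that contains some $\Theta(\mathbf H)$ of infinite depth.

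When $k\ge2$, the geometries that improve on $n^{-1/2}$ depend on $n$. The next theorem shows that they must, even if faithfulness is weakened to positivity.

**Theorem 3.3 (Geometries fixed in advance).** For every history, $R_n(d_{\rm tr})\asymp n^{-1/2}$. Along any permitted sequence $\rho=\rho_n$, the following are equivalent:

1. The group $\Gamma$ is compact.
2. There is a geometry $D$, independent of $n$ and $\rho$, such that $D_\theta(t,s)=0$ exactly when $B_t=B_s$, and $\liminf_n\sqrt n\,R_n(D)=0$.

Thus, after a history with a noncompact isometry group, no fixed replacement for anchor isotropy has a better rate. The lower bounds in both theorems are proved in Appendix D and the upper bounds in Appendix E.

### 3.3 Balanced trajectories

For stable networks, the fastest rate is available with every snapshot unknown.

**Theorem 3.4 (Recovery of the balanced geometry).** Consider a regular class whose tuples lie in a compact set of stable tuples. Then $d_{\rm tr}^\natural\asymp d_{\rm tr}$ on the class, and there are estimators satisfying
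$$\sup_\theta\ \mathbb E_\theta\min_{W\in\mathbb O(d)}\max_t\|\hat B_t^\natural-W^\top B_t^\natural W\|\le\frac K{\sqrt{n\nu}}.$$
The same rate holds for the following plug-in estimates:

1. The operators $M^\natural(t,s)$, up to a common orthogonal conjugation, and the distance $d_{\rm tr}^\natural$.
2. The distance $d_j^\natural$, if the $j$th eigenvalue of $\mathcal M^\natural$ is uniformly separated from the others.
3. The CMDS trajectory of any of these distances, up to an orthogonal map, if there is a uniform gap after its retained eigenvalues.

At $\rho=1$ the error is $O(n^{-1})$, compared with $O(n^{-1/2}\log n)$ for the target of [1] under gap conditions of the same form. If $\mathbf H$ is stable, so is every tuple in $\Theta(\mathbf H)$, and Theorem 3.2 shows that no faithful geometry on that class has a better rate.

## 4 Examples

**Proposition 4.1 (Every depth occurs).** A stable history has depth $1$. A history consisting of one indefinite matrix has depth $\infty$. For every integer $k\ge2$ there is a history of depth $k$ with $T_0=2$ and $d=2k$ that admits a law $\mu_0$ as in Section 2.1.

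The proof is in Appendix B.3. The first intermediate case has a familiar form.

**A core–periphery history:** Take two peripheral and two core coordinates, and let
$$H_t=\begin{pmatrix}0&P\\P^\top&S_t\end{pmatrix},\qquad t=1,2,\tag{3}$$
with $P$ invertible and $S_2-S_1\succ0$. Nodes may mix the four coordinates. The peripheral coordinates do not interact with each other, their interaction with the core is constant, and the core becomes more cohesive. All such histories agree up to a change of coordinates and have depth $2$. Knowing the history here means knowing only this qualitative description.

The table lists the optimal rates for dense networks.

| History | Depth | Faithful geometry fixed in advance | Any faithful geometry |
|---|---|---|---|
| One positive definite snapshot | $1$ | $n^{-1}$ | $n^{-1}$ |
| Two or more generic snapshots | $1$ | $n^{-1}$ | $n^{-1}$ |
| Core–periphery, as in (3) | $2$ | $n^{-1/2}$ | $n^{-2/3}$ |
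| Example of Appendix B.3 | $k\ge2$ | $n^{-1/2}$ | $n^{-k/(2k-1)}$ |
| One indefinite snapshot | $\infty$ | $n^{-1/2}$ | $n^{-1/2}/\log n$ |

## 5 Conclusion

The room for improving MENT is determined by the symmetries of the network. In the worst case, no fixed geometry improves its $n^{-1/2}$ rate, and a geometry tuned to $n$ gains only a logarithm. For almost every network, balancing replaces the number of nodes by the number of edges as the effective sample size. Between these cases lie the exponents $k/(2k-1)$.

We have kept $d$ and $T$ fixed. The upper bounds at intermediate depth use the history up to coordinates, and the constants in Theorem 3.4 are uniform only away from the unstable tuples. The balanced geometry ignores how common each type of node is, so anchor isotropy remains appropriate when that weighting is part of the question.

## References

[1] H. Ezoe and R. Hisano. Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589, 2026.

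[2] A. Athreya, Z. Lubberts, Y. Park and C. E. Priebe. Euclidean mirrors and dynamics in network time series. *J. Amer. Statist. Assoc.*, 2025.

[3] A. Jones and P. Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455, 2020.

[4] P. Rubin-Delanchy, J. Cape, M. Tang and C. E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B*, 2022.

[5] J. Agterberg, M. Tang and C. E. Priebe. On two distinct sources of nonidentifiability in latent position random graph models. arXiv:2003.14250, 2020.

[6] J. Arroyo, A. Athreya, J. Cape, G. Chen, C. E. Priebe and J. T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.*, 2021.

[7] R. Zheng and M. Tang. Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306, 2022.

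[8] F. Xie and H.-H. Huang. Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985, 2026.

[9] O. Klopp, A. B. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.

[10] O. Klopp and F. Noskov. Low-rank graphon estimation: theory and applications to graphon games. arXiv:2503.09299, 2025.

[11] G. Kempf and L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.

[12] L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. System Sci.*, 2004.

[13] C. Améndola, K. Kohn, P. Reichenbach and A. Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.*, 2021.

[14] F. Mosteller. Association and estimation in contingency tables. *J. Amer. Statist. Assoc.*, 1968.

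[15] D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.*, 2012.

[16] G. D. Mostow. Fully reducible subgroups of algebraic groups. *Amer. J. Math.*, 1956.

[17] G. D. Mostow. Self-adjoint groups. *Ann. of Math.*, 1955.

[18] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[19] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

## A Appendix Guide and Notation

Appendix B contains the algebra, Appendix C the basic estimator, Appendix D the lower bounds and Appendix E the upper bounds. We write $\Sigma=\Sigma_\mu$ and $\varepsilon=(n\nu)^{-1/2}$, so that $1/n\le\varepsilon\le n^{-1/2}$. Unmarked matrix norms are spectral norms. Apart from standard probability and matrix perturbation inequalities, we use three published results.

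**Fact 1 (Mostow [16, 17]).** A subgroup $\Gamma\subset\mathrm{GL}(d,\mathbb R)$ defined by polynomial equations is a semidirect product $\Gamma_r\ltimes\Gamma_u$. The normal factor is $\Gamma_u=\exp\mathfrak u$, where its Lie algebra $\mathfrak u$ is strictly upper triangular in some basis. The factor $\Gamma_r$ is closed under adjoints for some inner product on $\mathbb R^d$.

**Fact 2 (Lei and Rinaldo [18, Theorem 5.2]).** Let $A$ be the adjacency matrix of a graph on $m$ nodes with independent edges. If $\nu\ge\max\{m\max_{ij}\mathbb EA_{ij},\log m\}$, then $\|A-\mathbb EA\|\le K\sqrt\nu$ with probability at least $1-1/m$, for an absolute constant $K$.

**Fact 3 (Schoenberg [19]).** Let $g$ be continuous on $[0,\infty)$, with $g(0)=0$ and $g'$ completely monotone on $(0,\infty)$. If $\delta$ is a Euclidean distance matrix, so is $\sqrt{g(\delta^2)}$, taken entrywise.

## B Isometry Groups and Canonical Geometry

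### B.1 Growth of the isometry group

Fix $a_0\in(0,1/2]$ so small that $G\mu_0$ satisfies the first condition of Definition 2.1 whenever $\|G-I\|\le a_0$. For integers $\ell\ge1$, set
$$\mathcal N=\{G\in\Gamma:\|G-I\|\le a_0\},\qquad\omega(\ell)=\max_{G_1,\dots,G_\ell\in\mathcal N}\|G_1\cdots G_\ell\|\ge1.$$

**Lemma B.1 (Depth forces growth).** If $k<\infty$, then $\omega(\ell)\ge c\ell^{k-1}$. If $k=\infty$, then $\omega(\ell)\ge e^{c\ell}$.

*Proof.* Use the decomposition and inner product of Fact 1.

Suppose first that some $g\in\Gamma_r$ does not preserve the inner product. Then $S=g^*g\in\Gamma$ is diagonalizable with positive eigenvalues $s_i$, not all equal to $1$. Elements of $\Gamma$ have determinant $\pm1$, so $\max_is_i>1$. At finite depth all eigenvalues of elements of $\Gamma$ have modulus one, and hence $k=\infty$.

In an eigenbasis of $S$, membership in $\Gamma$ says that $s_is_j=1$ whenever some $(H_t)_{ij}\ne0$. Therefore $S^\tau\in\Gamma$ for all real $\tau$. For a small $\tau>0$ we have $S^\tau\in\mathcal N$, and so $\omega(\ell)\ge(\max_is_i)^{\tau\ell}$.

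Suppose now that $\Gamma_r$ preserves the inner product. Let $q\le d$ be the least positive integer such that all products of $q$ elements of $\mathfrak u$ vanish. Let $V_j$ be the common kernel of all products of $j$ elements. These subspaces are $\Gamma$-invariant, because $\Gamma$ normalizes $\mathfrak u$. On $V_j/V_{j-1}$, the group $\Gamma_u$ acts trivially and $\Gamma_r$ preserves the quotient inner product. Hence $k\le q$.

If $q=1$ there is nothing left to prove. Otherwise choose $N_1,\dots,N_{q-1}\in\mathfrak u$ with nonzero product, scaled so that each $e^{N_i}\in\mathcal N$. Since longer products vanish,
$$\prod_{i=1}^{q-1}(e^{\tau N_i}-I)=\tau^{q-1}N_1\cdots N_{q-1}.$$
Take $\tau=\lfloor\ell/q\rfloor$. The left side expands into $2^{q-1}$ signed products, each of at most $\ell$ elements of $\mathcal N$. Together with $\omega\ge1$, this gives $\omega(\ell)\ge c\ell^{q-1}\ge c\ell^{k-1}$. ∎

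### B.2 Proof of Proposition 2.4

**Step 1: Stable tuples.** Call $V$ *destabilizing* if it violates the definition of stability. Then $G^{-1}V$ is destabilizing for $G^\top\mathbf BG$, so stability is independent of coordinates. By compactness of the Grassmannians, the unstable tuples form a closed subset of the invertible tuples.

Every form $x^\top B_ty$ vanishes on a destabilizing $V$, which excludes a positive definite linear combination. Moreover, $V$ is invariant under $B_1^{-1}B_2$, so its complexification contains an eigenvector $v$, and $v^\top B_1v=0$. Symmetry gives $v^\top B_1v'=0$ for every eigenvector $v'$ with a different eigenvalue. If the eigenvalues are distinct, it follows that $B_1v=0$, a contradiction.

**Step 2: Existence.** The solutions of (1) are the critical points, on the positive definite cone, of
$$f(\Lambda)=\frac1{2T}\sum_t\operatorname{tr}(\Lambda B_t\Lambda B_t)-\log\det\Lambda.$$
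Let $S\neq0$ be symmetric with eigenvalues $s_i$. In an orthonormal eigenbasis, put $b_{ij}=T^{-1}\sum_t(B_t)_{ij}^2$. Then
$$f(e^{\tau S})=\frac12\sum_{i,j}b_{ij}e^{\tau(s_i+s_j)}-\tau\sum_is_i.\tag{4}$$
We claim that either $\sum_is_i<0$, or $b_{ij}>0$ for some pair with $s_i+s_j>0$.

Suppose not. Since $\det B_1\ne0$, there is a permutation $\pi$ with all $b_{i\pi(i)}>0$, and so $s_i+s_{\pi(i)}\le0$. Summing over $i$ forces equality for each $i$. The positive and negative spectral subspaces $V_+,V_-$ of $S$ thus have the same nonzero dimension. The vanishing entries give $B_tV_+\subset V_-$, hence $B_tV_+=V_-$ for all $t$. Then $V_+$ is destabilizing, which proves the claim.

The claim shows that (4) tends to infinity as $\tau\to\infty$. Applied to whichever of $\pm S$ has nonnegative trace, it also shows that (4) has a strictly positive second derivative.

The set $\{S:f(e^S)\le f(I)\}$ is closed, and it is star-shaped about $0$ by convexity of (4). If it were unbounded, it would contain a ray, which we have excluded. It is therefore compact, and $f$ has a minimizer.

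**Step 3: Uniqueness and invariance.** Replacing $\mathbf B$ by $G^\top\mathbf BG$ replaces $f(\Lambda)$ by $f(G\Lambda G^\top)$ plus a constant. Any critical point can thus be moved to $I$. By (4), it is then the unique global minimizer and has a positive definite Hessian. Smoothness follows from the implicit function theorem.

The solution for $G^\top\mathbf BG$ is $\tilde\Lambda=G^{-1}\Lambda G^{-\top}$. The matrix $W=\Lambda^{-1/2}G\tilde\Lambda^{1/2}$ satisfies $WW^\top=I$, and the new balanced matrices are $W^\top B_t^\natural W$. ∎

### B.3 Proof of Proposition 4.1

The preceding proof applies to tuples of any length. For a stable history, uniqueness gives $G\Lambda G^\top=\Lambda$ for all $G\in\Gamma$, so $k=1$. For one indefinite matrix, $\Gamma$ is conjugate to an indefinite orthogonal group. It contains an element with a real eigenvalue greater than $1$, so $k=\infty$.

Now let $J$ be the $k\times k$ matrix with ones on the antidiagonal, and $N$ the matrix with ones on the first superdiagonal. Then $N^\top J=JN$, so
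$$H_1=J\otimes I_2,\qquad H_2=J(I+N)\otimes I_2$$
are symmetric and invertible.

Every $G\in\Gamma$ commutes with $H_1^{-1}H_2-I=N\otimes I_2$, and hence has the form $\sum_{j=0}^{k-1}N^j\otimes G_j$. The identity
$$H_1=G^\top H_1G=\sum_{i,j}JN^{i+j}\otimes G_i^\top G_j$$
gives $G_0^\top G_0=I_2$. Thus $G$ is block upper triangular with $k$ orthogonal diagonal blocks, and the depth is at most $k$.

For the reverse inequality, let $Z=N\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $Z^\top H_t+H_tZ=0$, so $e^Z\in\Gamma$. A unipotent map that preserves an inner product is the identity. A chain of length $j$ in Definition 2.3 would therefore give $(e^Z-I)^j=0$. Since $(e^Z-I)^{k-1}=Z^{k-1}\ne0$, the depth is $k$.

The vector $x_0=(2k)^{-1/2}(1,\dots,1)^\top\otimes(1,0)^\top$ has $x_0^\top H_1x_0=1/2$ and $x_0^\top H_2x_0=1-1/(2k)$. We may take $\mu_0$ uniform on a small ball around it. ∎

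To reduce (3) to the case $k=2$, write a latent vector as $(p,z)$ and put $\Delta=S_2-S_1$. In the coordinates $p'=\Delta^{-1/2}(P^\top p+S_1z/2)$ and $z'=\Delta^{1/2}z$, the two quadratic forms become $2p'^\top z'$ and $2p'^\top z'+\|z'\|^2$, as required.

## C Recovery up to a Linear Map

This section proves Proposition 3.1. Choose disjoint node sets $\mathcal I,\mathcal J$ of size $m=\lfloor n/2\rfloor$.

**The estimator.** Let $\hat U$ hold the $d$ leading left singular vectors of the first snapshot restricted to $\mathcal I$. For $l\in\mathcal I$, let $w_l$ be the $l$th row of $\sqrt m\,\hat U$, viewed as a column and projected onto the ball of radius $\beta\sqrt{2/\eta}$. For $i\in\mathcal J$, put
$$z_i=\frac1{m\rho}\sum_{l\in\mathcal I}A_{il}(1)w_l,\qquad Z_i=\frac1{(m\rho)^2}\sum_{l\ne l'\in\mathcal I}A_{il}(1)A_{il'}(1)w_lw_{l'}^\top.$$
Then set
$$\hat S=\frac1m\sum_{i\in\mathcal J}Z_i,\qquad C_t^0=\frac1{m^2\rho}\sum_{i\ne j\in\mathcal J}A_{ij}(t)z_iz_j^\top,\qquad\hat C_t=\hat S^{-1/2}C_t^0\hat S^{-1/2},$$
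with $\hat C_t=0$ if $\hat S$ is not positive definite.

**Step 1: The first half of the nodes.** Let $X$ have rows $x_l^\top$, $l\in\mathcal I$, and put $\Sigma_{\mathcal I}=X^\top X/m$. By Chebyshev's inequality and Fact 2, there is an event $\mathcal E_0$ of probability at least $1-K/n$ on which
$$\Sigma_{\mathcal I}\succeq\eta I/2,\qquad\|A_{\mathcal I\mathcal I}(1)-\rho XB_1X^\top\|\le K\sqrt\nu.$$
The missing diagonal contributes at most $1$ to this norm.

On $\mathcal E_0$, the $d$ nonzero singular values of $\rho XB_1X^\top$ are at least $c\nu$. Wedin's theorem gives an orthogonal $O$ with
$$\frac1m\sum_{l\in\mathcal I}\|w_l-O^\top\Sigma_{\mathcal I}^{-1/2}x_l\|^2\le K/\nu.$$
The projection does not increase this error, because the targets lie in the ball. By Cauchy–Schwarz,
$$Q:=\frac1m\sum_{l\in\mathcal I}w_lx_l^\top B_1=O^\top\Sigma_{\mathcal I}^{1/2}B_1+O(\nu^{-1/2}).$$
Since $\nu\ge\log n$, both $\|Q\|$ and $\|Q^{-1}\|$ are at most $K$. In Steps 2 and 3 we condition on $X$ and $A_{\mathcal I\mathcal I}(1)$, and assume $\mathcal E_0$.

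**Step 2: Averages over nodes.** The triples $(x_i,z_i,Z_i)$, $i\in\mathcal J$, are independent and identically distributed, with
$$\mathbb E[z_i\mid x_i]=Qx_i,\qquad\mathbb E[Z_i\mid x_i]=Qx_ix_i^\top Q^\top+O(1/m).$$
The number of neighbours of $i$ in $\mathcal I$ is stochastically dominated by $\mathrm{Bin}(m,\rho)$. Since $m\rho\ge1$ and the $w_l$ are bounded, $\mathbb E\|z_i\|^4+\mathbb E\|Z_i\|^2\le K$. With $G_0=m^{-1}\sum_{i\in\mathcal J}x_iz_i^\top$, it follows that
$$\mathbb E\|G_0-\Sigma Q^\top\|^2+\mathbb E\|\hat S-Q\Sigma Q^\top\|^2\le K/n.\tag{5}$$

**Step 3: Averages over edges.** Given all $x_i$ and $z_i$, the edges inside $\mathcal J$ are still independent with their original probabilities. The conditional mean of $C_t^0$ is
$$G_0^\top B_tG_0-\frac1{m^2}\sum_{i\in\mathcal J}(x_i^\top B_tx_i)z_iz_i^\top,$$
and the last term has mean square at most $K/n^2$. The conditional variance of $C_t^0$, in Frobenius norm, is at most $4m^{-4}\rho^{-1}\sum_{i<j}\|z_i\|^2\|z_j\|^2$. Hence
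$$\mathbb E\max_t\|C_t^0-G_0^\top B_tG_0\|^2\le K\varepsilon^2.\tag{6}$$

**Combining the steps.** On $\mathcal E_0$ define
$$\xi_0=\sqrt n\,\big(\|G_0-\Sigma Q^\top\|+\|\hat S-Q\Sigma Q^\top\|\big)+\varepsilon^{-1}\max_t\|C_t^0-G_0^\top B_tG_0\|,$$
and put $\xi_0=0$ elsewhere. By (5) and (6), $\mathbb E\xi_0^2\le K$. For a small constant $c$, the event $\mathcal E=\mathcal E_0\cap\{\xi_0\le c\sqrt n\}$ has probability at least $1-K/n$. On it, $\hat S$ is positive definite with bounded inverse.

Take $G=G_0\hat S^{-1/2}$. Then $GG^\top=G_0\hat S^{-1}G_0^\top$ is within $K\xi_0/\sqrt n$ of
$$\Sigma Q^\top(Q\Sigma Q^\top)^{-1}Q\Sigma=\Sigma.$$
Also $\hat C_t-G^\top B_tG=\hat S^{-1/2}(C_t^0-G_0^\top B_tG_0)\hat S^{-1/2}$. Thus (2) holds with $\xi=K\xi_0$. ∎

## D Lower Bounds over All Geometries

### D.1 Proof strategy

We use only networks with a single change after the history. For symmetric $C$ with $\|C\|_F\le r$, let $\theta(\mu,C)\in\Theta(\mathbf H)$ have $B_t=H_{T_0}+C$ for all $t>T_0$. Fix a geometry $D$ with $R=R_n(D)<\infty$, and write
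$$\Phi(\mu,C)=D_{\theta(\mu,C)}(T_0,T),\qquad\varphi(C)=\Phi(\mu_0,C).$$
Step 1 bounds the variation of $\Phi$ in each argument in terms of $R$. Step 2 uses the isometry group to connect a small change to a large one.

### D.2 Step 1: Changing the edges or the population

**Lemma D.1 (Two elementary moves).** For parameters in the class,
$$|\Phi(\mu,C)-\Phi(\mu,C')|\le KR\,\big(1+\sqrt{n\nu}\,\|C-C'\|_F\big),\tag{7}$$
$$|\Phi(\mu,C)-\Phi(\mu',C)|\le KR\sqrt n.\tag{8}$$

*Proof.* Suppose two parameters have values $\Phi,\Phi'$ and data laws within total variation distance $1/2$. The two expected absolute errors of any estimator sum to at least $|\Phi-\Phi'|/2$. Hence $|\Phi-\Phi'|\le4R$, and it suffices to count the steps in a chain of such pairs.

For (7), note that for $p,q$ bounded away from $0$ and $1$,
$$\mathrm{KL}\big(\mathrm{Ber}(\rho p)\,\|\,\mathrm{Ber}(\rho q)\big)\le\frac{\rho^2(p-q)^2}{\rho q(1-\rho q)}\le K\rho(p-q)^2.$$
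Even with the latent positions revealed, the divergence between the two data laws is at most $Kn\nu\|C-C'\|_F^2$. Divide the segment from $C$ to $C'$ into pieces of length at most $c\varepsilon$ and apply Pinsker's inequality.

For (8), the mixtures $\mu_\alpha=(\cos^2\alpha)\mu+(\sin^2\alpha)\mu'$, $0\le\alpha\le\pi/2$, stay in the class. The data depend on $\alpha$ only through the $n$ independent component labels. The laws of these labels at $\alpha$ and $\alpha'$ have Hellinger affinity $\cos^n(\alpha-\alpha')$. The total variation distance is therefore at most
$$\{1-\cos^{2n}(\alpha-\alpha')\}^{1/2}\le\sqrt n\,|\alpha-\alpha'|,$$
and $\lceil\pi\sqrt n\rceil$ steps suffice. ∎

### D.3 Step 2: Enlarging a change

**Lemma D.2 (Amplification).** For each integer $\ell\ge1$ there are symmetric matrices $C_\ell^-$ and $C_\ell^+$, not depending on $n$, $\rho$ or $D$, such that
$$\|C_\ell^-\|_F=\frac r{4\omega(\ell)^2},\qquad\frac r4\le\|C_\ell^+\|_F\le r,\qquad\varphi(C_\ell^+)\le\varphi(C_\ell^-)+KR\sqrt n\,\ell.$$

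*Proof.* Let $G\in\mathcal N$, and suppose that $C$ and $G^\top CG$ both have Frobenius norm at most $r$. Since $G$ preserves the history, $\theta(\mu_0,G^\top CG)$ and $\theta(G\mu_0,C)$ have the same data law. Their values of $\Phi$ differ by at most $4R$. Using (8) to replace $G\mu_0$ by $\mu_0$, we obtain
$$|\varphi(G^\top CG)-\varphi(C)|\le KR\sqrt n.\tag{9}$$
The population is $\mu_0$ on both sides, so (9) can be iterated without leaving the class.

Choose $G_1,\dots,G_\ell$ attaining $\omega(\ell)$. Choose $v_0$ with
$$\|v_0\|=\frac{\sqrt r}{2\omega(\ell)},\qquad\|(G_1\cdots G_\ell)^\top v_0\|=\frac{\sqrt r}2,$$
and set $v_i=G_i^\top v_{i-1}$. Let $j\le\ell$ be the first index with $\|v_j\|\ge\sqrt r/2$. Since $\|G_i\|\le3/2$, all of $v_0,\dots,v_j$ have norm at most $\sqrt r$. Apply (9) along the matrices $v_iv_i^\top$, and take $C_\ell^-=v_0v_0^\top$ and $C_\ell^+=v_jv_j^\top$. ∎

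### D.4 Lower bound in Theorem 3.2

Let $D$ be $L$-faithful. Then $\varphi(0)=0$ and $c\|C\|_F\le\varphi(C)\le KL\|C\|_F$. Applying (7) with $C'=0$ and $\|C\|_F=r$ gives $R\ge c\varepsilon$. This settles $k=1$.

For $k\ge2$, put $y=R\sqrt n$. In Lemma D.2, bound $\varphi(C_\ell^-)$ either by faithfulness or by (7) with $C'=0$. For every $\ell\ge1$ this gives
$$c\le Ky\ell+K\omega(\ell)^{-2}\min\{L,\ y\sqrt\nu\}.\tag{10}$$

Suppose $k<\infty$, so that $\omega(\ell)^{-2}\le K\ell^{-(2k-2)}$ by Lemma B.1. For $\ell=\lceil\nu^{1/(4k-2)}\rceil$, the last term of (10) is at most $Ky\ell$. Hence $y\ge c\nu^{-1/(4k-2)}$. If $L<\infty$, we may also take $\ell=\lceil K'L^{1/(2k-2)}\rceil$, with $K'$ so large that the last term is at most half the left side. Hence $y\ge cL^{-1/(2k-2)}$.

Suppose $k=\infty$, so that $\omega(\ell)\ge e^{c\ell}$. The same two arguments with $\ell=\lceil K'\log\nu\rceil$ and $\ell=\lceil K'\log L\rceil$ give $y\ge c/\log\nu$ and $y\ge c/\log L$. ∎

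### D.5 Lower bounds in Theorem 3.3

Dilating $\mu_0$ by $1+a_0$ multiplies $d_{\rm tr}$ by $(1+a_0)^2$. Applying (8) with a fixed $C\ne0$ gives $R_n(d_{\rm tr})\ge cn^{-1/2}$.

Now suppose that $\Gamma$ is noncompact and that $D$ satisfies statement 2. The function $\varphi$ does not depend on $n$. For each $n$, (7) gives
$$\limsup_{C'\to C}|\varphi(C')-\varphi(C)|\le KR_n(D).$$
Since $\inf_nR_n(D)=0$, the function $\varphi$ is continuous.

Fix $\ell$ in Lemma D.2 and let $n$ run through a subsequence with $\sqrt nR_n(D)\to0$. This yields $\varphi(C_\ell^+)\le\varphi(C_\ell^-)$. Since $k\ge2$, Lemma B.1 gives $C_\ell^-\to0$ as $\ell\to\infty$. A subsequence of $C_\ell^+$ converges to some $C^+\ne0$. Hence $\varphi(C^+)\le\varphi(0)=0$, which contradicts positivity on distinct snapshots. ∎

## E Geometries Attaining the Bounds

We use Proposition 3.1 throughout. By Chebyshev's inequality, we may shrink $\mathcal E$ so that $\xi\le c_0\sqrt n$ on it, for any chosen constant $c_0>0$. For small $c_0$, the matrix $G$ then lies in the compact set
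$$\mathcal G=\{F:\eta I/2\preceq FF^\top\preceq2\beta^2I\}.$$
The final estimates and their targets are all bounded, so the complement of $\mathcal E$ contributes at most $K/n\le K\varepsilon$ to each risk. We therefore work on $\mathcal E$.

### E.1 The trace distance and infinite depth

By (2), the singular values of $\Sigma^{-1/2}G$ are $1+O(\xi/\sqrt n)$. Therefore
$$\hat d(t,s):=\|\hat C_t-\hat C_s\|_F=a\,d_{\rm tr}(t,s)+e,\qquad|\log a|\le K\xi/\sqrt n,\quad|e|\le K\xi\varepsilon.$$
Truncating $\hat d$ at $1$ proves $R_n(d_{\rm tr})\le Kn^{-1/2}$.

Let $\lambda=\min\{L,\sqrt\nu\}\ge2$ and define
$$D=\frac{\log(1+\lambda d_{\rm tr})}{\log(1+\lambda)}.$$
This geometry is identifiable. Concavity and $d_{\rm tr}\le1$ give $d_{\rm tr}\le D\le\lambda d_{\rm tr}$. It is Euclidean by Fact 3, because
$$\frac{d}{du}\log^2(1+\sqrt u)=\int_0^1\frac{ds}{(1+s\sqrt u)(1+\sqrt u)}$$
is a mixture of products of completely monotone functions.

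Substituting $\hat d$ and truncating the result at $1$ gives an error of at most
$$\frac{|\log a|+\lambda|e|}{\log(1+\lambda)}\le\frac{K\xi}{\sqrt n\,\log\min\{L,\nu\}}.$$
This proves the upper bound for $k=\infty$, on any regular class. ∎

### E.2 Finite depth

Choose coordinates adapted to the chain in Definition 2.3. Every $\gamma\in\Gamma$ is then block upper triangular with $k$ orthogonal diagonal blocks. This fixed change of coordinates preserves regularity and $d_{\rm tr}$.

**Step 1: The geometry.** Every $\Sigma\succ0$ has a unique block Cholesky factorization $\Sigma=U\Xi U^\top$. Here $\Xi$ is block diagonal, and $U=U(\Sigma)$ is block upper triangular with identity diagonal blocks and depends smoothly on $\Sigma$. For real $\ell\ge1$, put
$$S_\ell=\operatorname{diag}(\ell^{k-1}I,\dots,\ell I,I),\qquad\delta(\Sigma,C)=\|S_\ell U^\top CUS_\ell\|_F.$$
Uniformly for $\Sigma$ in a compact set of positive definite matrices, $\delta(\Sigma,\cdot)$ is a Euclidean norm satisfying
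$$c\|C\|_F\le\delta(\Sigma,C)\le K\ell^{2k-2}\|C\|_F.\tag{11}$$

Let $\gamma\in\Gamma$ have block diagonal part $O$. Uniqueness of the factorization gives $U(\gamma\Sigma\gamma^\top)=\gamma UO^\top$. Since $O$ is orthogonal and commutes with $S_\ell$,
$$\delta(\gamma\Sigma\gamma^\top,\gamma^{-\top}C\gamma^{-1})=\delta(\Sigma,C).\tag{12}$$

With $h(x)=x/\sqrt{1+x^2}$, define
$$D_\theta(t,s)=K_0\,h\big(\delta(\Sigma_\mu,B_t-B_s)\big).$$
Equivalent members of $\Theta(\mathbf H)$ differ by an element of $\Gamma$, so $D$ is identifiable by (12). It is Euclidean by Fact 3 with $g(u)=u/(1+u)$. By (11) and $d_{\rm tr}\le1$, there are constants $K_0,K_1$, independent of $\ell$, for which $D$ is $K_1\ell^{2k-2}$-faithful.

**Step 2: Insensitivity to the population.** We use the classical fact that diagonal rescaling shrinks a strictly triangular matrix. If $\|\Sigma'-\Sigma\|\le c$, then $U(\Sigma')=U(I+E)$, where $E$ is strictly block upper triangular and $\|E\|_F\le K\|\Sigma'-\Sigma\|$. Thus
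$$U(\Sigma')S_\ell=US_\ell\,(I+S_\ell^{-1}ES_\ell).$$
The $(i,j)$ block of $S_\ell^{-1}ES_\ell$ is $\ell^{i-j}E_{ij}$, which vanishes unless $i<j$. This matrix therefore has norm at most $\|E\|_F/\ell$. For every $C$ we obtain
$$\delta(\Sigma',C)=a\,\delta(\Sigma,C)\quad\text{with}\quad|\log a|\le K\|\Sigma'-\Sigma\|/\ell.\tag{13}$$
When $k=1$, we have $U=I$ and $a=1$.

**Step 3: Alignment with the history.** Let $\pi(F)=(F^\top H_tF)_{t\le T_0}$. On any compact subset of $\mathrm{GL}(d)$,
$$\operatorname{dist}(F,\Gamma)\le K\|\pi(F)-\mathbf H\|.\tag{14}$$
Indeed, the identity $\pi(FF')=F'^\top\pi(F)F'$ shows that $\pi$ has constant rank. By the rank theorem, $\pi$ is a linear projection in smooth local coordinates, so (14) holds near each point of $\Gamma=\pi^{-1}(\mathbf H)$. Finitely many such neighbourhoods cover the part of $\Gamma$ in the compact set. Outside them, the left side is bounded and $\|\pi(F)-\mathbf H\|$ is bounded away from zero.

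Let $\hat G$ be a measurable minimizer of $\max_{t\le T_0}\|F^\top H_tF-\hat C_t\|$ over $F\in\mathcal G$. Comparison with $G$, using (2), gives $\|\pi(\hat GG^{-1})-\mathbf H\|\le K\xi\varepsilon$. By (14),
$$\hat GG^{-1}=\gamma+O(\xi\varepsilon)$$
for some $\gamma\in\Gamma$. This $\gamma$ is bounded, and so is its inverse because $|\det\gamma|=1$. A second use of (2) yields
$$\hat\Sigma:=\hat G\hat G^\top=\gamma\Sigma\gamma^\top+O(\xi/\sqrt n),\qquad\hat B_t:=\hat G^{-\top}\hat C_t\hat G^{-1}=\gamma^{-\top}B_t\gamma^{-1}+O(\xi\varepsilon).$$

**Combining the steps.** Equations (11)–(13) give
$$\delta(\hat\Sigma,\hat B_t-\hat B_s)=a\,\delta(\Sigma,B_t-B_s)+e,\qquad|\log a|\le\frac{K\xi}{\ell\sqrt n},\quad|e|\le K\xi\ell^{2k-2}\varepsilon.$$
Both $h'(x)$ and $xh'(x)$ lie in $[0,1]$ for $x\ge0$. The plug-in estimate of $D$ thus has error at most $K_0(|\log a|+|e|)$.

For $k=1$, this gives $R_n(D)\le K\varepsilon$ for a $K_1$-faithful geometry that does not depend on $n$ or $\rho$. This also proves the remaining implication of Theorem 3.3.

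For $2\le k<\infty$, take $L_0=\max\{2,K_1\}$ and
$$\ell=\min\{(L/K_1)^{1/(2k-2)},\ \nu^{1/(4k-2)}\}\ge1.$$
Then $D$ is $L$-faithful. Since $\ell^{2k-1}\le\sqrt\nu$,
$$R_n(D)\le\frac K{\ell\sqrt n}+\frac{K\ell^{2k-2}}{\sqrt{n\nu}}\le\frac{2K}{\ell\sqrt n}.$$
This completes the proof of Theorem 3.2. ∎

### E.3 Proof of Theorem 3.4

By Proposition 2.4 and compactness, $\Lambda$ and $\Lambda^{-1}$ are bounded on the class. Hence $d_{\rm tr}^\natural\asymp d_{\rm tr}$.

If $(\hat C_t)$ is stable, let $(\hat B_t^\natural)$ be its balanced representative. Otherwise set $\hat B_t^\natural=I$. In both cases $T^{-1}\sum_t(\hat B_t^\natural)^2=I$, so the estimate is bounded.

On $\mathcal E$, the tuple $G^\top\mathbf BG$ lies in a fixed compact set of stable tuples. The balancing map is Lipschitz on a neighbourhood of this set, and that neighbourhood contains $(\hat C_t)$ if $c_0$ is small. The balanced representative of $G^\top\mathbf BG$ is $(W^\top B_t^\natural W)$ for some orthogonal $W$. By (2),
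$$\max_t\|\hat B_t^\natural-W^\top B_t^\natural W\|\le K\xi\varepsilon.$$
Taking expectations proves the main bound and statement 1. Under the separation assumption, the Davis–Kahan theorem gives $\min_\pm\|\hat u_j\pm W^\top u_j\|\le K\xi\varepsilon$, which proves statement 2.

For statement 3, let $E$ and $\hat E$ be the population and estimated centred Gram matrices, so that $\|\hat E-E\|_F\le K\xi\varepsilon$. For small $c_0$, this is less than one third of the eigengap. There is then a $K$-Lipschitz function $g$ that equals the square root on the retained eigenvalues of both matrices and vanishes on their other eigenvalues.

Let $\Psi,\hat\Psi$ be the trajectories and $Q,\hat Q$ the retained eigenvectors. Then $g(E)=\Psi Q^\top$ and $g(\hat E)=\hat\Psi\hat Q^\top$, and
$$\min_{O\text{ orthogonal}}\|\hat\Psi-\Psi O\|_F\le\|g(\hat E)-g(E)\|_F\le K\|\hat E-E\|_F.$$
The first inequality holds because $\operatorname{tr}(\Psi^\top\hat\Psi\hat Q^\top Q)$ is at most the nuclear norm of $\Psi^\top\hat\Psi$. The second follows by expanding both differences in eigenbases of $E$ and $\hat E$. Taking expectations finishes the proof. ∎
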